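\documentclass[preprint,11pt]{elsarticle}

\biboptions{numbers,sort&compress}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\sym}{\operatorname{sym}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ndet}{N_{\mathrm{det}}}
\newcommand{\Nran}{N_{\mathrm{ran}}}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{frontmatter}

\title{The Cost of Sharpening PINN Error Certificates: Deterministic and Randomized Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The error of a physics-informed neural network (PINN) for an ordinary differential equation can be enclosed in a band computed from a residual bound $\delta$ and two one-sided Lipschitz constants. Such a band was recently given by Huseynov, Ahmadova and Bashirov. In this paper, we determine how many evaluations of the vector field are needed to narrow it by any fixed factor, for autonomous systems in dimension $n\ge3$. The signed residual and all derivatives of the field along the network trajectory are supplied free of charge. Deterministic certification suffers from the curse of dimensionality: its worst-case cost is $(\Theta(1)/\delta)^{\lfloor n/2\rfloor+1}$, and this order is attained by discarding the network and solving the equation. Randomized certification of a hard-constrained PINN costs only $\Theta(n+\log^2(1/\delta))$ evaluations. The constants in both statements are independent of $n$. If a large Lipschitz constant $L$ is also known, the two costs in fixed dimension have exact orders $\delta^{-1}\min\{L,\delta^{-\lfloor n/2\rfloor}\}$ and $\min\{L^2,\log^2(1/\delta)\}$. The lower bounds come from rotations of the error that neither the residual nor the one-sided constants detect.
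\end{abstract}

\end{frontmatter}

\section{Introduction}

An error certificate for a physics-informed neural network (PINN) is useful only if it is reasonably narrow. Huseynov, Ahmadova and Bashirov \cite{HAB} enclose the error of a PINN for an ordinary differential equation (ODE) between two quantities computed from the residual norm and a pair of one-sided Lipschitz constants. Their band can be wide, and its lower end is zero whenever the initial condition is enforced exactly. They repair this for linear systems by using the signed residual, and they leave the nonlinear case open. We ask how far the band can be improved under their hypotheses, and at what cost.

\textbf{Literature review.}
Residual bounds based on one-sided Lipschitz constants are classical \cite{HNW}, and Hillebrecht and Unger \cite{HU} developed residual-based upper certificates for PINNs. Recent verification methods use interval arithmetic or formal solvers \cite{TY,MFDL}, which require a description of the vector field beyond its values. Adjoint estimators, including randomized ones, appear in \cite{CP,ACAM}. For nonlinear problems they are rigorous only when the linearization remainder is controlled. These works construct estimators. We know of no earlier lower bound on the cost of all possible estimators in the setting of \cite{HAB}.

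The closest lower bounds concern solving an ODE. For fields with $r$ bounded derivatives, Kacewicz \cite{K87} showed that accuracy $\varepsilon$ costs $\Theta(\varepsilon^{-1/r})$ adaptive evaluations. Randomization lowers the exponent to $1/(r+1/2)$ \cite{K06,HM}. The dimension enters the exponent only for nonadaptive methods \cite{K18}. Under one-sided conditions, randomized Euler schemes are analyzed in \cite{EKKL,BFP}, with additional Lipschitz or H\"older assumptions. In our setting, the deterministic exponent depends on the dimension even for adaptive methods, while randomization makes the cost of certification polylogarithmic.

Several of our tools are known. Hiding bump functions between evaluation points, with random signs in the randomized case, is the standard method of information-based complexity \cite{TWW}. Logarithmically slow rotations with small strain go back to John \cite{John}; see also \cite{DF}. The Zygmund regularity of fields with bounded strain appears in the work of Reimann \cite{Reimann}. Our randomized certifier combines Lawson's change of variables \cite{Lawson} with a randomized Euler scheme \cite{JN,BFP}. Nearly singular random matrices were used in \cite{BHSW} to prove query lower bounds that are linear in the dimension.

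\noindent\textbf{Organization and contributions.}
Let $\delta$ bound the residual, let $n\ge3$, and put $m=\lfloor n/2\rfloor$. Our contributions are:
\begin{itemize}
\item a \emph{deterministic lower bound}: with fewer than $(c/\delta)^{m+1}$ evaluations, neither end of the band of \cite{HAB} can be moved inward by a fixed fraction of its width, for soft or hard initial conditions;
\item a \emph{matching upper bound} $(C/\delta)^{m+1}$, which also gives the complexity of solving ODEs under two one-sided conditions;
\item the \emph{exact randomized order} $n+\log^2(1/\delta)$ for nonlinear hard-constrained PINNs;
\item the \emph{exact dependence on a Lipschitz constant} in both settings, in fixed dimension.
\end{itemize}
Section~\ref{sec:problem} defines the problem. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds. Section~\ref{sec:pinn} combines them, and Section~\ref{sec:discussion} discusses their limitations.

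\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\sym A=(A+A^\top)/2$, and $\Psi_\lambda(t)=\int_0^te^{\lambda s}\,ds$. Throughout, $n\ge3$, $m=\lfloor n/2\rfloor$, and $D$ is the closed unit ball of $\R^n$.

\section{Problem Description}\label{sec:problem}

We consider the autonomous initial value problem
\[
\dot x(t)=f(x(t)),\quad t\in[0,1],\qquad x(0)=x_0 .
\]
Fix real numbers $\ell<\mu$. For $1\le L\le\infty$, let $\mathcal F_L$ consist of the fields $f\in C^\infty(\R^n;\R^n)$ such that, for all $p,q\in D$,
\begin{gather}
\ell\|p-q\|^2\le(f(p)-f(q))\cdot(p-q)\le\mu\|p-q\|^2,\label{eq:osl}\\
\|f(p)-f(q)\|\le L\|p-q\|.\label{eq:lip}
\end{gather}
For $L=\infty$, condition \eqref{eq:lip} is omitted. The certificates of \cite{HAB} use only \eqref{eq:osl}.

Fix also $a\ge0$. An \emph{instance} consists of $f\in\mathcal F_L$, a point $x_0$, and a smooth approximation $\hat x:[0,1]\to\frac12D$ with
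\[
\|x_0-\hat x(0)\|=a\delta,\qquad
\|\mathcal R(t)\|\le\delta,\qquad
\mathcal R(t):=\dot{\hat x}(t)-f(\hat x(t)).
\]
Hard-constrained PINNs correspond to $a=0$. The error is $e=x-\hat x$.

We repeatedly use the stability estimate \cite[Theorem~3]{HAB}. If $x$ and a $C^1$ curve $\tilde x$ stay in a convex set on which \eqref{eq:osl} holds, then
\begin{equation}\label{eq:stab}
\|x(t)-\tilde x(t)\|\le e^{\mu t}\|x_0-\tilde x(0)\|
+\int_0^te^{\mu(t-s)}\|\dot{\tilde x}(s)-f(\tilde x(s))\|\,ds .
\end{equation}
We always take $\delta$ so small that $\rho:=(a+1)e^{|\mu|}\delta\le1/4$. A first-exit argument then gives $\|e(t)\|\le\rho$ and $x(t)\in\frac34D$ on $[0,1]$. The band of \cite[Theorems~1 and~3]{HAB} is $\underline E\le\|e(1)\|\le\overline E$, where
\[
\underline E=\delta\max\{ae^\ell-\Psi_\ell(1),0\},\qquad
\overline E=\delta\bigl(ae^\mu+\Psi_\mu(1)\bigr).
\]
Its width is at least $\delta\Psi_\mu(1)$.

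A \emph{certifier} knows all the parameters. Its \emph{free data} are $x_0$, the curve $\hat x$, and the values and all derivatives of $f$ at every point of $\Gamma:=\hat x([0,1])$. These determine the signed residual and the linearized and adjoint equations along $\hat x$. The certifier then evaluates $f$ at no more than $N$ adaptively chosen points of $D$ and returns an interval. Only these evaluations are counted.

A deterministic certifier is \emph{valid} if its interval contains $\|e(1)\|$ on every instance. A randomized certifier, whose rules are assumed measurable, is valid if this happens with probability at least $2/3$ on every instance.

\medskip
\noindent\textbf{Main Problem.}
Fix $\gamma\in(0,1)$. Determine the least numbers $\Ndet$ and $\Nran$ of evaluations with which a valid deterministic, respectively randomized, certifier can always return an interval of length at most $\gamma(\overline E-\underline E)$.

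\medskip
The positive constants $c,C,\delta_0,L_0$ below depend only on $\ell,\mu,a$ and on the accuracy parameter ($\gamma$ or $\eta$) of the statement. They never depend on $n$, $\delta$ or $L$.

\section{Lower Bounds on the Cost of Certification}\label{sec:lower}

In this section, $\theta$ is a small fixed number with
\[
0<\theta<\min\{1/4,(\mu-\ell)/2\},\qquad \lambda:=\mu-\theta\ne0 .
\]
Constants in $O(\cdot)$ and $\asymp$, and the constants $c_1,c_2,c_3,C_1,H_0$, may depend on $\ell,\mu,a,\theta$. The symbol $C_0$ denotes constants depending only on $\ell,\mu,a$.

\subsection{A long trajectory surrounded by hidden rotations}

We first choose frequencies for which a quasi-periodic orbit does not return close to itself too early.

\begin{lemma}[Frequencies without early returns]\label{lem:freq}
Let $\varrho>0$ and $1\le V\le(100\varrho)^{-m}$. There are $\omega_1,\dots,\omega_m\in[V,2V]$ such that
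\[
d(\tau):=\Bigl(\frac1m\sum_{k=1}^m|e^{i\omega_k\tau}-1|^2\Bigr)^{1/2}\ge\varrho
\qquad\text{whenever }1/V\le\tau\le\varrho .
\]
\end{lemma}

\begin{proof}
Choose the frequencies independently and uniformly. For fixed $\tau\ge1/V$, the reduction $\vartheta_k\in[-\pi,\pi)$ of $\omega_k\tau$ modulo $2\pi$ has density at most $2$. Since $|e^{i\vartheta_k}-1|\ge2|\vartheta_k|/\pi$, the event $d(\tau)<2\varrho$ implies $\|\vartheta\|<\pi\varrho\sqrt m$. A ball of radius $\sqrt m$ in $\R^m$ has volume at most $(2\pi e)^{m/2}$, so this event has probability at most $(26\varrho)^m$.

A grid of spacing $\varrho/(2V)$ in $[1/V,\varrho]$ has at most $3V$ points, and $3V(26\varrho)^m<1$. Hence some choice has $d\ge2\varrho$ on the grid. The claim follows because $d$ is $2V$-Lipschitz.
\end{proof}

Fix a smooth function $\alpha:\R\to[0,1]$ that is supported in $[-1+\theta,1-\theta]$ and equals $1$ on $[-1+2\theta,1-2\theta]$.

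\begin{lemma}[Independent hidden controls]\label{lem:cells}
There are $c_1,c_2,H_0>0$ with the following property. Suppose that
\[
H_0\le H\le\delta^{-1/10},\qquad r:=H^2\delta,\qquad 1\le V\le(c_1/r)^m .
\]
Divide $[0,1]$ into $J=\lceil V/r\rceil$ intervals $I_j$ of length $h=1/J$, with midpoints $t_j$. Then there are $x_0$, $\hat x$, a linear field $f_0$, and disjoint closed balls $B_1,\dots,B_J$ such that every $\zeta\in\mathbb C^J$ with
\begin{equation}\label{eq:controls}
\ell+\theta-\lambda\le\operatorname{Re}\zeta_j\le0,\qquad|\zeta_j|\le c_2\log H
\end{equation}
defines a field $f_\zeta$ with the following properties. The choice $\zeta=0$ gives $f_0$.
\begin{enumerate}
\item[(i)] The triple $(f_\zeta,x_0,\hat x)$ is an instance whenever $L\ge|\lambda|+1+2V+\max_j|\zeta_j|$.
\item[(ii)] We have $f_\zeta=f_0+\sum_jw_j$, where $w_j$ depends only on $\zeta_j$, vanishes if $\zeta_j=0$, and is supported in a fixed compact subset of $B_j\setminus\Gamma$.
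\item[(iii)] Put $\zeta(t)=\zeta_j\alpha(2(t-t_j)/h)$ on $I_j$ and $Z(t)=\int_0^t\zeta(s)\,ds$. Then $\|e(1)\|$ differs by at most $\theta\delta$ from
\begin{equation}\label{eq:model}
\delta\,\Bigl|e^{\lambda+Z(1)}\Bigl(a+\int_0^1e^{-\lambda t-Z(t)}\,dt\Bigr)\Bigr| .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The hypotheses give $\delta=r/H^2$, $r\le H^{-8}$ and $r^2\le\delta H^{-6}$. We enlarge $H_0$ whenever necessary.

\emph{Step 1: the trajectory.}
Take the frequencies of Lemma~\ref{lem:freq} with $\varrho=C_1r$, where $C_1\ge1$ is chosen in Step~2 and $c_1=1/(100C_1)$. On $\R^n=\mathbb C^m\oplus\R^{n-2m}$, define
\[
K=\operatorname{diag}(i\omega_1,\dots,i\omega_m)\oplus0,\qquad
A=\lambda I+K,\qquad
p=\frac{e^{-|\lambda|}}{4\sqrt m}(1,\dots,1)\oplus0 .
\]
Then $K$ is skew-symmetric and $\|Ap\|\asymp V$. Let $u=Ap/\|Ap\|$. Since $n\ge3$, there is a real plane $P\perp u$. We identify $P$ isometrically with $\mathbb C$, independently of the complex structure used for $K$. Let $v\in P$ correspond to $1$, and let $\Pi$ be the orthogonal projection onto $P$. Set $f_0(x)=Ax$ and
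\[
\bar x(t)=e^{At}p,\qquad
\hat x(t)=\bar x(t)-\delta\Psi_\lambda(t)e^{Kt}v,\qquad
x_0=p+a\delta v .
\]
Then $\hat x(t)\in\frac12D$, and its residual for $f_0$ is $-\delta e^{Kt}v$.

\emph{Step 2: the balls.}
Put $s_j=e^{\lambda t_j}\|Ap\|$ and $r_j=s_jh/2$. Since $r/2\le Vh\le r$, we have $r_j\asymp r$. For $s,t\in[0,1]$ and $\tau=|t-s|$,
\[
\|\bar x(t)-\bar x(s)\|^2=\|p\|^2\bigl[(e^{\lambda t}-e^{\lambda s})^2+e^{\lambda(t+s)}d(\tau)^2\bigr].
\]
For $\tau\le1/V$ we have $d(\tau)\ge2V\tau/\pi$. For $1/V\le\tau\le\varrho$ we use Lemma~\ref{lem:freq}, and for $\tau\ge\varrho$ we use $\lambda\ne0$. This gives
\[
\|\bar x(t)-\bar x(s)\|\ge c_3\min\{V\tau,C_1r\},
\]
with $c_3$ independent of $C_1$. Since $\|\hat x-\bar x\|=O(\delta)$, we can fix $C_1$ so that
\begin{equation}\label{eq:far}
\|\hat x(t)-\hat x(s)\|\ge3\max_jr_j\qquad\text{if }|t-s|\ge C_1h .
\end{equation}
Moreover, $\ddot{\bar x}=O(V^2)$, and the derivative of $\hat x-\bar x$ is $O(\delta V)$. Therefore
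\begin{equation}\label{eq:near}
\hat x(t)=\hat x(t_j)+s_j(t-t_j)e^{Kt_j}u+O(r^2)\qquad\text{if }|t-t_j|\le C_1h .
\end{equation}
Let $B_j$ have center $\hat x(t_j)$ and radius $(1-\theta/2)r_j$. By \eqref{eq:far} and \eqref{eq:near}, the centers of $B_i$ and $B_j$ are at least $2\max\{r_i,r_j\}-O(r^2)$ apart for $i\neq j$. Thus the balls are disjoint. The same estimates give
\begin{equation}\label{eq:outside}
\operatorname{dist}(\hat x(t),B_j)\ge\theta r_j/4\qquad\text{if }|t-t_j|\ge h/2 .
\end{equation}

\emph{Step 3: the fields.}
Let $\chi(s)=\alpha(\log(s/\delta)/\log H)$, with $\chi(0)=0$. This function is supported in $[\delta/H,\delta H]$, equals $1$ on $[\delta H^{-1/2},\delta H^{1/2}]$, and satisfies $s\chi'(s)=O(1/\log H)$. In the coordinates
\[
x=\hat x(t_j)+e^{Kt_j}(\xi u+z),\qquad \xi\in\R,\quad z\perp u,
\]
define
\[
\varphi_j(x)=\alpha(\xi/r_j)\chi(\|z\|),\qquad
w_j(x)=\varphi_j(x)\,e^{Kt_j}(\zeta_j\Pi z).
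\]
On the support of $\varphi_j$ we have $|\xi|\le(1-\theta)r_j$ and $\delta/H\le\|z\|\le r/H$. The support therefore lies in $B_j$. It misses $\Gamma$ by \eqref{eq:near}, \eqref{eq:outside} and $r^2\le\delta H^{-6}$. This proves (ii), and it shows that the residual of $\hat x$ does not depend on $\zeta$.

Since $\|z\|\,\|\nabla\varphi_j\|=O(1/\log H)$, the Jacobian of $f_\zeta$ on $B_j$ is
\[
\lambda I+K+\varphi_j\,e^{Kt_j}(\zeta_j\Pi)e^{-Kt_j}+O(|\zeta_j|/\log H).
\]
Choose $c_2$ so that the last term has norm at most $\theta$. As $\sym(\zeta_j\Pi)=(\operatorname{Re}\zeta_j)\Pi$, condition \eqref{eq:controls} puts the eigenvalues of the symmetric part of the Jacobian in $[\ell,\mu]$. Hence \eqref{eq:osl} holds on all of $\R^n$. The same formula gives the Lipschitz bound in (i).

\emph{Step 4: the error.}
Let $y:[0,1]\to P$ solve
\[
\dot y=(\lambda+\zeta(t))y+\delta,\qquad y(0)=a\delta .
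\]
Then $y=O(\delta)$, and $|y(1)|$ equals \eqref{eq:model}. The curve $\tilde x=\hat x+e^{Kt}y$ starts at $x_0$ and satisfies
\[
\dot{\tilde x}=A\tilde x+e^{Kt}(\zeta(t)y).
\]
Let $t\in I_j$. By \eqref{eq:outside}, $\tilde x(t)$ lies in no ball other than $B_j$. By \eqref{eq:near} and $\|e^{Kt}-e^{Kt_j}\|\le r$, it is within $O(r^2)$ of the point with coordinates $\xi=s_j(t-t_j)$ and $z=y(t)$. Since $w_j$ is $O(|\zeta_j|)$-Lipschitz,
\[
w_j(\tilde x(t))=\chi(|y|)\,e^{Kt}(\zeta(t)y)+O(|\zeta_j|r^2).
\]
Here $\chi(|y|)=1$ unless $|y|\le\delta H^{-1/2}$. The residual of $\tilde x$ for $f_\zeta$ is thus $O(\delta H^{-1/2}\log H)$. For large $H_0$, estimate \eqref{eq:stab} gives $\|x(1)-\tilde x(1)\|\le\theta\delta$, which proves (iii).
\end{proof}

We use these controls to turn the error through the angle $\pi$ near a given time $t_*\in[0,1]$. At least $3\theta J-2$ of the intervals $I_j$ lie in $[t_*-3\theta,t_*+3\theta]$. Since $J\ge H_0^8$ is large, we can select a set $\mathcal S$ of $\lceil\theta J\rceil$ of their indices while avoiding any given set of at most $\theta^2J$ indices. Put
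\begin{equation}\label{eq:beta}
\beta=\frac{2\pi}{|\mathcal S|\,h\int_\R\alpha}\le\frac{2\pi}{\theta}.
\end{equation}
If $\operatorname{Im}\zeta_j=\beta$ on $\mathcal S$ and $\operatorname{Im}\zeta_j=0$ elsewhere, then
\begin{equation}\label{eq:turn}
\operatorname{Im}Z(t)=0\ \text{ for }t\le t_*-3\theta,\qquad
\operatorname{Im}Z(t)=\pi\ \text{ for }t\ge t_*+3\theta .
\end{equation}

\subsection{Deterministic case: neither end of the band can be moved}

\begin{theorem}[Deterministic lower bound]\label{thm:det-lower}
Let $a\ge0$, $\eta>0$, $\delta\le\delta_0$ and $L\ge L_0$. There is an instance with a linear field on which every valid deterministic certifier using at most
\[
\frac c\delta\min\{L,(c/\delta)^m\}
\]
evaluations returns an interval containing $[\underline E+\eta\delta,\overline E-\eta\delta]$. In particular, for every $\gamma\in(0,1)$,
\[
\Ndet\ge\frac c\delta\min\{L,(c/\delta)^m\}.
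\]
\end{theorem}

\begin{proof}
Fix $H\ge H_0$ with $c_2\log H\ge2\pi/\theta+\mu-\ell$. Apply Lemma~\ref{lem:cells} with $V=\min\{L/4,(c_1/r)^m\}$. For suitable $\delta_0$ and $L_0$, its hypotheses hold and all fields used below belong to $\mathcal F_L$. For suitable $c$, the certifier makes at most $\theta^2J$ evaluations.

Run it on $f_0$. The error for this field is
\[
\delta\bigl(ae^\lambda+\Psi_\lambda(1)\bigr)\ge\overline E-C_0\theta\delta,
\]
and the returned interval contains this number.

Call $j$ \emph{visited} if $B_j$ contains an evaluation point. At most $\theta^2J$ indices are visited. Choose $t_*\in[0,1]$ such that
\begin{equation}\label{eq:tstar}
\delta e^\ell\Bigl|a+\int_0^{t_*}e^{-\ell t}\,dt-\int_{t_*}^1e^{-\ell t}\,dt\Bigr|=\underline E .
\end{equation}
If $\underline E>0$, take $t_*=0$. Otherwise, use the intermediate value theorem. Select $\mathcal S$ among the unvisited indices, and define
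\[
\zeta_j=\begin{cases}
0,&j\text{ visited},\\
\ell+\theta-\lambda+i\beta\mathbf 1_{\mathcal S}(j),&j\text{ unvisited}.
\end{cases}
\]
We have $\lambda+\operatorname{Re}\zeta(t)=\ell+\theta$ outside a set of measure at most $2\theta+\theta^2$. Hence $|\lambda t+\operatorname{Re}Z(t)-\ell t|\le C_0\theta$. By \eqref{eq:model}, \eqref{eq:turn} and \eqref{eq:tstar}, the error for $f_\zeta$ is at most $\underline E+C_0\theta\delta$.

The fields $f_0$ and $f_\zeta$ give the same free data and the same answers, so the returned interval contains this second error as well. Choose $\theta$ with $C_0\theta\le\eta$. For the last assertion, take $2\eta<(1-\gamma)\Psi_\mu(1)$.
\end{proof}

\subsection{Randomized case: dependence on the residual and the dimension}

In this subsection $a=0$, so the band is $[0,\overline E]$. Call two distributions $\mathbb P_0,\mathbb P_1$ on instances \emph{separated} if all their instances have the same free data and
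\[
\mathbb P_0\bigl(\|e(1)\|\ge\overline E-C_0\theta\delta\bigr)\ge0.99,\qquad
\mathbb P_1\bigl(\|e(1)\|\le C_0\theta\delta\bigr)\ge0.99 .
\]
Take $\theta$ so small that $C_0\theta\delta<(1-\gamma)\overline E/2$. Given a valid certifier of width $\gamma\overline E$, compare the midpoint of its interval with $\overline E/2$. This identifies either distribution with probability at least $2/3-0.01$. Thus the two laws of the transcript, consisting of the random seed and the answers, satisfy
\begin{equation}\label{eq:tv}
d_{\mathrm{TV}}\ge0.3 .
\end{equation}

\begin{theorem}[Randomized lower bound in terms of the residual]\label{thm:ran-lower}
For $a=0$, $\delta\le\delta_0$ and $L\ge L_0$,
\[
\Nran\ge c\min\{L^2,\log^2(1/\delta)\}.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:cells} with $V=1$ and $H=\delta^{-1/10}$, so that $h\le\delta^{4/5}$. Choose $t_*$ with $\int_0^{t_*}e^{-\lambda t}\,dt=\int_{t_*}^1e^{-\lambda t}\,dt$, and take $\mathcal S$ and $\beta$ as in \eqref{eq:beta}. Put $\Omega=\min\{L/4,c_2\log H\}$. For suitable $\delta_0$ and $L_0$, we have $\Omega\ge\beta$.

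Let $\zeta_j=i\Omega\epsilon_j$, where the $\epsilon_j$ are independent signs. Under $\mathbb P_0$, all signs have mean zero. Under $\mathbb P_1$, those in $\mathcal S$ have mean $\beta/\Omega$ and the others have mean zero. All these fields belong to $\mathcal F_L$. Under either law, independence gives
\[
\mathbb E\int_0^1|Z(t)-\mathbb EZ(t)|\,dt\le\Omega\sqrt h\le\theta/100
\]
for small $\delta_0$. The integral is therefore at most $\theta$ with probability at least $0.99$. The function $Z$ is purely imaginary. Its mean is zero under $\mathbb P_0$ and satisfies \eqref{eq:turn} under $\mathbb P_1$. By \eqref{eq:model}, the two distributions are separated.

An evaluation depends on at most one sign, whose index is determined by the evaluation point. Reveal that sign. A sign with mean $b$ has relative entropy at most $b^2$ with respect to a fair sign. By the chain rule, the relative entropy between the transcripts of $N$ evaluations is at most $N\beta^2/\Omega^2$. Pinsker's inequality and \eqref{eq:tv} give $N\ge0.18\,\Omega^2/\beta^2$.
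\end{proof}

To obtain a bound that grows with $n$, we hide a slow rotation in the kernel of a fast one. For $m\ge2$, let $\mathcal M$ be the set of real skew-symmetric $2m\times2m$ matrices of rank $2m-2$. It is a smooth hypersurface in the space of skew-symmetric matrices. Its tangent space at $G$ consists of those $S$ with $Sz\cdot z'=0$ for all $z,z'\in\ker G$.

\begin{lemma}[A kernel that few products cannot locate]\label{lem:kernel}
Let $G$ have a smooth, compactly supported density on $\mathcal M$, and let $W$ be a fixed skew-symmetric matrix. Consider algorithms that make $m-1$ adaptive matrix--vector queries. As $\varepsilon\to0$, the total variation distance between their transcripts for $G$ and for $G+\varepsilon W$ tends to zero, uniformly over the algorithm.
\end{lemma}

\begin{proof}
We may fix the random seed and assume that the queries $q_1,q_2,\dots$ are orthonormal. By skew-symmetry, only the component of the $j$th answer orthogonal to $q_1,\dots,q_j$ is new. Record its $2m-j$ coordinates in an orthonormal basis determined by the earlier answers. For $|\varepsilon|\le1$, the transcript $\tau$ after $j$ queries then lies in a fixed bounded subset of a Euclidean space. It determines the $2m\times j$ matrices $Q$ of queries and $Y$ of answers. Let $\mathcal U_j$ be the manifold of pairs $(Q,Y)$ with $Q^\top Q=I$, $Q^\top Y$ skew-symmetric, and $\operatorname{rank}Y=j$.

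\emph{The law of the transcript.}
Suppose that $GQ$ has rank $j$. Then $\ker G\cap\ran Q=\{0\}$, so a basis of $\ker G$ has linearly independent projections $z,z'$ onto $(\ran Q)^\perp$. The matrix $S=z'z^\top-zz'^\top$ satisfies $SQ=0$ and is not tangent to $\mathcal M$ at $G$. Hence $(Q,G)\mapsto(Q,GQ)$ is a submersion over $\mathcal U_j$. It is proper when $G$ is restricted to the support of the density.

By the coarea formula, the law of $G$ disintegrates, with respect to Lebesgue measure in the recorded coordinates, into finite measures $\sigma_{Q,Y}$ on the fibers $\{G\in\mathcal M:GQ=Y\}$. These measures have smooth densities and depend weakly continuously on $(Q,Y)\in\mathcal U_j$. Disintegrating one column at a time gives the same measures, and each query is a function of the preceding transcript. By induction, on the event $(Q,Y)\in\mathcal U_j$, the joint law of $(\tau,G)$ is $d\tau\,\sigma_{Q,Y}(dG)$. For queries to $G+\varepsilon W$, the same statement holds with $Y-\varepsilon WQ$ in place of $Y$.

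\emph{Uniform nondegeneracy.}
Let $j\le m-2$, let $(Q,Y)\in\mathcal U_j$, and let $q\perp\ran Q$ be a unit vector. Every tangent space of the fiber has codimension one among the skew-symmetric $S$ with $SQ=0$. Its image under $S\mapsto Sq$ therefore has dimension at least $2m-j-2>j$. Thus the map $G\mapsto Gq$ modulo $\ran Y$ has nowhere vanishing differential on the fiber, and its zero set is $\sigma_{Q,Y}$-null.

Write $s_{\min}$ for the least singular value. The functions
\[
(Q,Y,q)\longmapsto\sigma_{Q,Y}\{G:s_{\min}([Y,Gq])\le\kappa\}
\]
are upper semicontinuous and decrease to zero as $\kappa\downarrow0$. By Dini's theorem, they do so uniformly on compact sets. Since the transcripts are bounded, induction on $j$ gives the following. For each $\eta>0$, there is a compact set $\mathcal C\subset\mathcal U_{m-1}$, independent of the algorithm, that contains the final pair $(Q,Y)$ for $G$ with probability at least $1-\eta$.

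\emph{Conclusion.}
The total mass of $\sigma_{Q,Y-\varepsilon WQ}$ converges to that of $\sigma_{Q,Y}$ uniformly on $\mathcal C$. These masses are the densities of the two transcripts. Their total variation distance is therefore at most $\eta+o(1)$, uniformly over the algorithm.
\end{proof}

\begin{theorem}[Randomized lower bound in terms of the dimension]\label{thm:dim-lower}
For $a=0$, $\delta\le\delta_0$ and $L=\infty$, we have $\Nran\ge m$.
\end{theorem}

\begin{proof}
The case $m=1$ follows from Theorem~\ref{thm:ran-lower}. For $m\ge2$, we work in $\R^{2m}$ and extend matrices by zero if $n$ is odd. Fix orthonormal vectors $v,v'$ and put $W=vv'^\top-v'v^\top$. Choose $G$ as in Lemma~\ref{lem:kernel}, supported where both $v$ and $v'$ are within $\theta$ of $\ker G$. For $\varepsilon>0$, let
\[
K_0=\frac{G}{\varepsilon\theta},\qquad K_1=\frac{G+\varepsilon W}{\varepsilon\theta},
\]
and let $M$ be a deterministic bound for their norms.

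Since $\int_0^1ds/s=\infty$, there is a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes near zero, equals $1$ for $s\ge\theta\delta/M$, and satisfies $|s\chi'(s)|\le\theta/M$. Under $\mathbb P_i$, take
\[
x_0=0,\qquad\hat x\equiv0,\qquad f(x)=\delta v+\lambda x+\chi(\|x\|)K_ix .
\]
The symmetric part of the Jacobian is within $\theta$ of $\lambda I$, and the residual is $-\delta v$. These are therefore instances, all with the same free data. The curve
\[
\tilde x(t)=\delta\int_0^te^{(\lambda I+K_i)s}v\,ds
\]
has residual at most $\theta\delta$. By \eqref{eq:stab}, $\|x(1)-\tilde x(1)\|\le C_0\theta\delta$.

For $i=0$, the vector $v$ is within $\theta$ of $\ker K_0$, so $\|\tilde x(1)\|\ge(1-2\theta)\delta\Psi_\lambda(1)$. For $i=1$, choose $z\in\ker G$ within $\theta$ of $v'$. Then $\theta K_1z=Wz$ is within $\theta$ of $v$. Moreover,
\[
\int_0^1e^{(\lambda I+K_1)s}K_1z\,ds
=e^{\lambda I+K_1}z-z-\lambda\int_0^1e^{(\lambda I+K_1)s}z\,ds
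\]
has norm at most $C_0$. Hence $\|\tilde x(1)\|\le C_0\theta\delta$, and the distributions are separated for every $\varepsilon$.

An evaluation of $f$ can be simulated by one product with $G$ or $G+\varepsilon W$, respectively. For small $\varepsilon$, Lemma~\ref{lem:kernel} shows that $m-1$ evaluations cannot achieve \eqref{eq:tv}.
\end{proof}

\section{Matching Upper Bounds}\label{sec:upper}

Both upper bounds use the fact that a field satisfying \eqref{eq:osl} is close to an infinitesimal rigid motion. Put $\nu=\max\{|\ell|,|\mu|\}$, and let $\mathbf e_1,\dots,\mathbf e_n$ be the coordinate vectors.

\begin{lemma}[Removing the rotation with coordinate probes]\label{lem:rigid}
Let $f\in\mathcal F_\infty$, and let $A$ have columns $f(\mathbf e_i)-f(0)$. Put
\[
K=(A-A^\top)/2,\qquad g(x)=f(x)-f(0)-Kx .
\]
Then $\|g\|\le13\nu\sqrt n$ on $D$. For $x\in\frac12D$ and $0<\|z\|\le1/4$,
\begin{equation}\label{eq:loglip}
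\|g(x+z)-g(x)\|\le\nu\bigl(104\sqrt n+4\log_2(1/\|z\|)\bigr)\|z\| .
\end{equation}
\end{lemma}

\begin{proof}
Write $b(p,q)=(f(p)-f(q))\cdot(p-q)$, so that $|b(p,q)|\le\nu\|p-q\|^2$ on $D$. The $i$th coordinate of $f(x)-f(0)+A^\top x$ equals $b(x,0)+b(\mathbf e_i,0)-b(x,\mathbf e_i)$. Hence
\[
\|f(x)-f(0)+A^\top x\|\le6\nu\sqrt n,\qquad x\in D.
\]
Taking the inner product with $x$ when $\|x\|=1$ gives $\|\sym A\|\le7\nu\sqrt n$. Since $-K=A^\top-\sym A$, the first claim follows.

Suppose that $\|w\|=\|q\|$ and that the ball of this radius about $p$ lies in $D$. Direct expansion gives
\begin{multline*}
\bigl(f(p+q)+f(p-q)-2f(p)\bigr)\cdot w
=2b(p+w,p)+b(p+q,p)+b(p-q,p)\\
-b(p+w,p+q)-b(p+w,p-q).
\end{multline*}
The right-hand side is at most $8\nu\|q\|^2$. Maximizing over $w$, we obtain
\[
\|g(p+q)+g(p-q)-2g(p)\|\le8\nu\|q\|.
\]
Choose $k$ with $1/4<2^k\|z\|\le1/2$, and put $g_i=g(x+2^iz)-g(x)$. Taking $p=x+2^iz$ and $q=2^iz$ gives $\|g_{i+1}-2g_i\|\le8\nu2^i\|z\|$ for $0\le i<k$. Therefore $\|g_0\|\le2^{-k}\|g_k\|+4\nu k\|z\|$, which implies \eqref{eq:loglip}.
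\end{proof}

\subsection{Deterministic case: solving the equation}

The exponent $m+1$ has a geometric explanation. A rigid motion rotates along at most $m$ circles, and the remaining motion has bounded speed.

\begin{lemma}[Covering a trajectory]\label{lem:cover}
Let $f\in\mathcal F_L$ and $0<h<1$. A solution that stays in $D$ on $[0,1]$ can be covered by $C^nh^{-1}\min\{L,h^{-m}\}$ balls of radius $h$.
\end{lemma}

\begin{proof}
We have $\|\dot x(t)-\dot x(s)\|\le2L$ and $\|\int_0^1\dot x\,dt\|\le2$. The speed is thus at most $2L+2$, which gives the bound involving $L$.

For the other bound, use Lemma~\ref{lem:rigid} to write
\[
\dot x=K(x-x_*)+b_0+g(x),\qquad b_0\in\ker K,
\]
for a suitable $x_*\in\R^n$. Projecting onto $\ker K$ and integrating gives $\|b_0\|\le2+13\nu\sqrt n$. By variation of constants,
\[
\|x(t+s)-x_*-e^{Ks}(x(t)-x_*)\|\le(2+26\nu\sqrt n)s,\qquad 0\le s\le 1-t .
\]
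Divide $[0,1]$ into at most $C\sqrt n/h$ intervals on which this deviation is at most $h/2$. On each of them, the comparison orbit lies in a product of at most $m$ circles in orthogonal planes, and it stays within distance $3$ of its initial point.

Parametrize the circles by signed arclength from that point. This map is $1$-Lipschitz. A shortest arc is at most $\pi/2$ times its chord, so the relevant parameters lie in a ball of radius $3\pi/2$ in dimension at most $m$. Each comparison orbit is therefore covered by $(C/h)^m$ balls of radius $h/2$.
\end{proof}

\begin{theorem}[Deterministic upper bound]\label{thm:det-upper}
Suppose that $f\in\mathcal F_L$ and that the solution stays in $\frac34D$. For $0<\varepsilon<1$, the point $x(1)$ can be determined to accuracy $\varepsilon$ from $x_0$ and $C^n\varepsilon^{-1}\min\{L,\varepsilon^{-m}\}$ evaluations of $f$. Consequently, for $a\ge0$ and $\delta\le\delta_0$,
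\[
\Ndet\le\frac{C^n}{\delta}\min\{L,\delta^{-m}\}.
\]
\end{theorem}

\begin{proof}
Let $h\le1/16$, and let $\mathcal N$ be a maximal $h$-separated subset of $D$. Suppose that $f,\tilde f\in\mathcal F_L$ agree at all points of $\mathcal N$ within distance $4h$ of $p\in\frac34D$. We claim that
\begin{equation}\label{eq:net}
\|f(p)-\tilde f(p)\|\le8(\mu-\ell)h .
\end{equation}
Indeed, let $w=f(p)-\tilde f(p)\ne0$, and choose $q\in\mathcal N$ within $h$ of $p-3hw/\|w\|$. Then $f(q)=\tilde f(q)$, and \eqref{eq:osl} gives
\[
2h\|w\|\le w\cdot(p-q)\le(\mu-\ell)(4h)^2 .
\]

The algorithm repeats the following step. Choose any $\tilde f\in\mathcal F_L$ that matches the values obtained so far and whose solution $\tilde x$ from $x_0$ stays in $\frac34D$. The true field is one such choice. If every point of $\mathcal N$ within distance $4h$ of this trajectory has been evaluated, set $t=1$ and return $\tilde x(1)$. Otherwise, let $t$ be the first time at which an unevaluated point of $\mathcal N$ is within distance $4h$ of $\tilde x(t)$, and evaluate $f$ at that point.

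In both cases, \eqref{eq:net} holds along $\tilde x$ on $[0,t)$. By \eqref{eq:stab}, $\|x(t)-\tilde x(t)\|\le C_*h$, where $C_*=8(\mu-\ell)\Psi_\mu(1)$. Thus every evaluated point lies within $(C_*+4)h$ of the true trajectory. A ball of radius $(C_*+5)h$ contains at most $(2C_*+11)^n$ points of $\mathcal N$. By Lemma~\ref{lem:cover}, the algorithm stops after at most $C^nh^{-1}\min\{L,h^{-m}\}$ evaluations, with error at most $C_*h$.

Take $h=\varepsilon/(C_*+16)$. For certification, put $\varepsilon=\gamma\delta\Psi_\mu(1)/2$ and return the interval of radius $\varepsilon$ about $\|\tilde x(1)-\hat x(1)\|$.
\end{proof}

\subsection{Randomized case: sampling the error equation}

\begin{theorem}[Randomized upper bound]\label{thm:ran-upper}
For $a\ge0$ and $\delta\le\delta_0$,
\[
\Nran\le C\min\{L^2,\;n+\log^2(1/\delta)\}.
\]
\end{theorem}

\begin{proof}
Either take $K=0$ and $\Lambda=L$, or spend $n+1$ evaluations to compute $K$ from Lemma~\ref{lem:rigid} and take $\Lambda=\sqrt n+\log(1/\delta)$. The rotated error $y(t)=e^{-Kt}e(t)$ stays in the ball $\rho D$ and solves
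\[
\dot y=F(t,y):=e^{-Kt}\bigl[f(\hat x(t)+e^{Kt}y)-\dot{\hat x}(t)\bigr]-Ky .
\]
One value of $F$ costs one evaluation of $f$. With $g(x)=f(x)-f(0)-Kx$, we have
\[
e^{Kt}F(t,y)=g(\hat x(t)+e^{Kt}y)-g(\hat x(t))-\mathcal R(t).
\]
Hence \eqref{eq:lip} or \eqref{eq:loglip} gives $\|F\|\le M:=C\Lambda\delta$ on $[0,1]\times\rho D$. On this set, $F$ is one-sided Lipschitz in $y$ with constant $\nu$.

Let $h=1/N$, and choose independent uniform times $\tau_k\in[kh,(k+1)h]$. With $\Pi_\rho$ denoting the nearest-point projection onto $\rho D$, compute
\[
Y_0=x_0-\hat x(0),\qquad Y_{k+1}=\Pi_\rho\bigl(Y_k+hF(\tau_k,Y_k)\bigr).
\]
Put $\Delta_k=Y_k-y(kh)$. Since the projection is nonexpansive,
\begin{multline*}
\mathbb E\bigl[\|\Delta_{k+1}\|^2\mid Y_k\bigr]\le\|\Delta_k\|^2+4h^2M^2\\
+2\int_{kh}^{(k+1)h}\Delta_k\cdot\bigl(F(s,Y_k)-F(s,y(s))\bigr)\,ds .
\end{multline*}
As $\|y(s)-y(kh)\|\le hM$, the integrand is at most
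\[
\nu\|Y_k-y(s)\|^2+2hM^2\le2\nu\|\Delta_k\|^2+(2\nu+2)hM^2 .
\]
Therefore
\[
\mathbb E\|\Delta_{k+1}\|^2\le(1+4\nu h)\,\mathbb E\|\Delta_k\|^2+(4\nu+8)h^2M^2,
\]
and so $\mathbb E\|\Delta_N\|^2\le e^{4\nu}(4\nu+8)M^2/N$. For $N=\lceil C\Lambda^2\rceil$, Markov's inequality gives $\|\Delta_N\|\le\gamma\delta\Psi_\mu(1)/2$ with probability at least $2/3$. Since $\|y(1)\|=\|e(1)\|$, we return the interval of this radius about $\|Y_N\|$.
\end{proof}

\section{Application to Physics-Informed Neural Networks}\label{sec:pinn}

\begin{corollary}[The cost of a narrower band]\label{cor:main}
Let $a=0$, $\gamma\in(0,1)$, $n\ge3$ and $\delta\le\delta_0$. Under the one-sided conditions alone,
\begin{gather*}
(c/\delta)^{\lfloor n/2\rfloor+1}\le\Ndet\le(C/\delta)^{\lfloor n/2\rfloor+1},\\
c\bigl(n+\log^2(1/\delta)\bigr)\le\Nran\le C\bigl(n+\log^2(1/\delta)\bigr).
\end{gather*}
For fixed $n$, uniformly in $L\ge L_0$,
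\[
\Ndet=\Theta\bigl(\delta^{-1}\min\{L,\delta^{-\lfloor n/2\rfloor}\}\bigr),\qquad
\Nran=\Theta\bigl(\min\{L^2,\log^2(1/\delta)\}\bigr).
\]
The deterministic statements hold for every $a\ge0$. They also describe the cost of computing $x(1)$ to accuracy $\delta$, without a network, for solutions that stay in $\frac34D$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:det-lower}--\ref{thm:ran-upper}. The lower bound for computing $x(1)$ follows because a solver yields a certifier, as in the proof of Theorem~\ref{thm:det-upper}.
\end{proof}

\noindent\textbf{Soft-constrained PINNs.}
Theorem~\ref{thm:det-lower} shows that both certificates of \cite{HAB} are essentially optimal below the stated cost, on one and the same instance. The field of that instance is linear. The certifier fails because it cannot verify linearity near the trajectory.

\medskip
\noindent\textbf{Hard-constrained PINNs.}
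On the instance of Theorem~\ref{thm:det-lower}, the true error is at least $\overline E-\eta\delta$, but no inexpensive deterministic certifier can prove that it exceeds $\eta\delta$. Thus the signed-residual repair of \cite{HAB} has no comparable nonlinear extension based on data along $\Gamma$. By contrast, Theorem~\ref{thm:ran-upper} gives a positive lower bound, with probability at least $2/3$, whenever $\|e(1)\|>\gamma\overline E$. Taking the median of $O(\log(1/p))$ independent runs reduces the failure probability to $p$.

\begin{remark}[Network trajectories and derivative queries]
In each lower bound, all the fields agree on a fixed neighborhood of $\Gamma$. The curve $\hat x$ may therefore be replaced by any sufficiently $C^1$-close curve with the same initial point, such as a $\tanh$ network, at the price of an arbitrarily small increase in the residual bound. The proofs of Theorems~\ref{thm:det-lower} and~\ref{thm:ran-lower} also remain valid if each evaluation returns all derivatives of $f$.
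\end{remark}

\section{Discussion and Conclusion}\label{sec:discussion}

We determined the number of evaluations needed to narrow the two-sided band of \cite{HAB}. In fixed dimension, removing one percent of its width has the same order of cost as removing ninety-nine percent. For a deterministic certifier, this is the cost of solving the ODE to the accuracy of the residual, so the network saves at most a constant factor in the worst case. A randomized certifier does benefit from the network. It samples an error equation whose right-hand side is already of size $\delta(\sqrt n+\log(1/\delta))$, and it avoids the curse of dimensionality.

\subsection*{Limitations and admissible model classes}

The lower bounds are worst-case statements about pointwise access to $f$, for sufficiently large $L$. The full exponent $\lfloor n/2\rfloor+1$ requires very fast rotations; for a fixed $L\ge L_0$ and fixed $n$, the deterministic cost has order $L/\delta$. The hidden perturbations have large second derivatives, so methods with verified curvature bounds or a symbolic description of $f$ are outside the model.

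The upper bounds concern autonomous fields and count evaluations only. In particular, we make no claim about the arithmetic cost of choosing a consistent field in Theorem~\ref{thm:det-upper}. We have not treated $n\le2$, randomized lower bounds for $a>0$, or the sharp dependence on $n$ when $L$ is finite.

\end{document}
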